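\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
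\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\title{\textsf{Ces\`aro errors of nonexpansive iterates obey an asymptotic
convexity law that firm nonexpansiveness cannot improve}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
By Baillon's theorem, the Ces\`aro means $\by_n$ of the iterates of a nonexpansive
mapping on a Hilbert space converge weakly to a fixed point $\xbar$, provided that
fixed points exist. Even for firmly nonexpansive mappings, the error
$\|\by_n-\xbar\|$ may stay away from zero or oscillate (Bauschke and Tung, 2026).

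We ask which error sequences occur in infinite dimensions, up to terms that tend to
zero. We prove that $n^2\|\by_n-\xbar\|^2$ is always convex in $n$ up to $o(n^2)$.
Conversely, every nonnegative convex sequence that starts at zero and has bounded
second differences arises in this way from a firmly nonexpansive mapping with a
unique fixed point. In particular, if $\varphi$ and its first three derivatives are
bounded, then $\|\by_n-\xbar\|^2=\varphi(\ln n)+o(1)$ is possible if and only if
$\varliminf_{s\to\infty}(\varphi''+3\varphi'+2\varphi)(s)\geq0$.
Finally, with no regularity assumption, every error sequence of a nonexpansive
mapping is, up to $o(1)$, an error sequence of a firmly nonexpansive mapping.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$\bX$ is a real Hilbert space of infinite dimension.}}
\end{equation}
Given a nonexpansive mapping $\bT\colon\bX\to\bX$ with $\Fix\bT\neq\varnothing$ and
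a point $\bx_1\in\bX$, we write
\begin{equation}\label{e:orbit}
\bx_n:=\bT^{n-1}\bx_1
\quad\text{and}\quad
\by_n:=\frac1n\sum_{k=1}^n\bx_k
\end{equation}
for the orbit and its Ces\`aro means. In the weak topology, the means are well
understood:

\begin{fact}[Baillon, Bruck, Reich]\label{f:Baillon}
{\rm (See \cite{Baillon}, and \cite{Bruck78,Reich} for the uniformity in $k$.)}
There is a point $\xbar\in\Fix\bT$ such that $\by_n\weakly\xbar$. More precisely,
\[
(\forall\bz\in\bX)\quad
\lim_{n\to\infty}\ \sup_{k\geq0}\
\Big|\Big\langle\bz,\frac1n\sum_{j=1}^n\bx_{k+j}-\xbar\Big\rangle\Big|=0.
\]
\end{fact}

The errors $\|\by_n-\xbar\|$ need not tend to zero, and in an example by Krengel and
Lin \cite{KL} the norms of the means do not even converge. Recall that $\bT$ is
firmly nonexpansive if $2\bT-\Id$ is nonexpansive. For such mappings, Genel and
Lindenstrauss \cite{GL} showed that the iterates may converge only weakly. Their
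means were studied recently:

\begin{example}[Bauschke--Tung]\label{ex:BT}
{\rm (See \cite{BT1}.)}
Each of the following occurs for some firmly nonexpansive $\bT$ with
$\Fix\bT=\{\bzero\}$ and some orbit that does not converge strongly:
{\rm(i)}~$\inf_n\|\by_n\|>0$;
{\rm(ii)}~$\|\by_n\|\to0$;
{\rm(iii)}~$0=\varliminf\|\by_n\|<\varlimsup\|\by_n\|$.
\end{example}

For proximal mappings there is much less freedom:

\begin{fact}[Bauschke--Tung]\label{f:prox}
{\rm (See \cite[Theorem~3.1]{BT2}.)}
If $\bT$ is the proximal mapping of a proper lower semicontinuous convex function
that has a minimizer, then $\bx_n-\by_n\to\bzero$.
\end{fact}

Example~\ref{ex:BT} exhibits three behaviours, but it does not say which others are
possible. Can the error follow a prescribed curve? How quickly can it oscillate?
Does firm nonexpansiveness exclude anything at all?
\emph{Our aim is to find out how far Example~\ref{ex:BT} can be pushed.}

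We say that a real sequence $(p_n)_{n\geq1}$ is a \emph{profile} if, for some
nonexpansive $\bT$ with a fixed point and some $\bx_1$,
\begin{equation}
\boxed{\|\by_n-\xbar\|^2-p_n\to0.}
\end{equation}
It is a \emph{firm profile} if $\bT$ can be taken firmly nonexpansive with
$\Fix\bT=\{\bzero\}$. The \emph{radius} of an orbit is the limit $\rho_\infty$ of
the decreasing sequence $(\|\bx_n-\xbar\|)_{n\geq1}$. Finally, a sequence
$(F_n)_{n\geq0}$ is \emph{admissible} if it is nonnegative and convex with $F_0=0$;
equivalently,
\begin{equation}\label{e:adm}
\boxed{F_n=L_1+\cdots+L_n,\quad\text{where}\quad 0=:L_0\leq L_1\leq L_2\leq\cdots.}
\end{equation}
We prove four results.

\begin{itemize}
\item[\bf R1] Every profile has the form $F_n/n^2+o(1)$ with $(F_n)$ admissible
(Theorem~\ref{t:law}).
\item[\bf R2] If $(F_n)$ is admissible and $L_n-L_{n-1}\leq R^2$ for all $n$, then
$F_n/n^2$ is a firm profile, attained with radius $R$. No smaller radius works for
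all such sequences (Theorem~\ref{t:converse}). If we only assume that $F_n\leq n^2$,
then radius $R$ suffices up to an asymptotic error of $16/R^2$, and the order
$R^{-2}$ is optimal (Theorem~\ref{t:approx}).
\item[\bf R3] We characterize the profiles that are smooth functions of $\ln n$
with bounded derivatives (Theorem~\ref{t:smooth}), and the pairs of subsequences that
can occur in Example~\ref{ex:BT}(iii) (Theorem~\ref{t:subseq}). For instance, strong
convergence of $(\by_{2^k})$ forces strong convergence of $(\by_n)$.
\item[\bf R4] Every profile is a firm profile (Theorem~\ref{t:same}).
\end{itemize}

Section~\ref{s:motiv} explains where convexity comes from, and Section~\ref{s:aux}
collects two tools. Section~\ref{s:slow} turns slowly moving sequences into firmly
nonexpansive orbits, and Section~\ref{s:rect} supplies such sequences. We prove
\textbf{R1}--\textbf{R3} in Section~\ref{s:main} and \textbf{R4} in
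Section~\ref{s:same}.

Unexplained terminology is as in \cite{BC}. The words increasing and decreasing are
meant in the weak sense, and $a_+:=\max\{a,0\}$. We write $a\lesssim b$ if $a\leq Cb$
with a constant $C$ that does not depend on the running indices. For any sequence
$(\bu_n)$ in a Hilbert space, we set
\[
\Delta_{\bu}(m,n):=\|\bu_m-\bu_n\|^2-\|\bu_{m+1}-\bu_{n+1}\|^2
\quad\text{and}\quad
\bu_n^+:=2\bu_{n+1}-\bu_n .
\]

\section{Motivation and the triangular kernel}\label{s:motiv}

Suppose for the moment that the orbit consists of unit vectors with nonnegative
inner products. Nonexpansiveness then says that $\scal{\bx_{n-h}}{\bx_n}$ increases
with $n$ for every lag $h$. Hence the row sums
$c_n=\sum_{h=0}^{n-1}\scal{\bx_{n-h}}{\bx_n}$ increase, and
\[
n^2\|\by_n\|^2=\sum_{k=1}^n(2c_k-1)
\]
is convex in $n$. We will see that every orbit, once centred at $\xbar$, is close
enough to this model.

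For the converse we must prescribe the row sums. We adopt the strategy of
\cite{BT1}: choose the inner products first, and obtain the mapping by extension. For
the Gaussian kernel $\exp(-(t_n-t_m)^2)$ used there, the $n$th row sum depends on the
whole mesh $t_1,\dots,t_n$. We use a kernel with one parameter for each row:
\begin{equation}\label{e:tri}
K(m,n)=\Big(1-\frac{n-m}{L_n}\Big)_+\qquad(m\leq n).
\end{equation}
If $L_n\leq n$, its $n$th row sum is $L_n/2+O(1)$. This kernel has a corner on the
diagonal, so the corresponding vectors have to be smoothed before they form a firmly
nonexpansive orbit.

\section{Auxiliary results}\label{s:aux}

The first inequality below is a familiar ingredient of nonlinear ergodic theory;
compare \cite{BB,Bruck78}.

\begin{lemma}\label{l:gram}
Consider an orbit \eqref{e:orbit} with $\xbar=\bzero$, and set
$\varepsilon_\kappa:=\|\bx_\kappa\|^2-\rho_\infty^2$, so that
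$\varepsilon_\kappa\downarrow0$. Then
\begin{equation}\label{e:shift}
(\forall i,j\geq\kappa)(\forall r\geq0)\quad
\scal{\bx_{i+r}}{\bx_{j+r}}\geq\scal{\bx_i}{\bx_j}-\varepsilon_\kappa .
\end{equation}
Moreover, for every $\varepsilon>0$ there is $n_0$ such that
\begin{equation}\label{e:pos}
(\forall k\geq i\geq n_0)(\forall\ell\geq n_0)\quad
\Big\langle\bx_i,\frac1\ell\sum_{j=1}^{\ell}\bx_{k+j}\Big\rangle\geq-\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
By nonexpansiveness,
\[
2\scal{\bx_{i+r}}{\bx_{j+r}}\geq2\rho_\infty^2-\|\bx_i-\bx_j\|^2
=2\scal{\bx_i}{\bx_j}-\varepsilon_i-\varepsilon_j ,
\]
which gives \eqref{e:shift}. Now fix $\kappa$ with
$\varepsilon_\kappa\leq\varepsilon/2$. For $k\geq i\geq\kappa$, \eqref{e:shift} yields
$\scal{\bx_i}{\bx_{k+j}}\geq\scal{\bx_\kappa}{\bx_{k-i+\kappa+j}}-\varepsilon/2$.
Average over $j$ and apply Fact~\ref{f:Baillon} with $\bz=\bx_\kappa$.
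\end{proof}

The Kirszbraun--Valentine theorem states that a nonexpansive mapping from a subset of
a Hilbert space into that space has a nonexpansive extension to the whole space (see,
e.g., \cite[Chapter~1]{BL}). We need an extension with only one fixed point. The
averaging device in the next proof goes back to Bruck \cite{Bruck73}.

\begin{lemma}\label{l:ext}
Let $(\bx_n)_{n\geq1}$ be a sequence in $\bX$ such that $\bx_n\weakly\bzero$ and
\[
(\forall m,n\geq1)\quad
\|\bx_m^+-\bx_n^+\|\leq\|\bx_m-\bx_n\|
\quad\text{and}\quad
\|\bx_n^+\|<\|\bx_n\|.
\]
Then $(\bx_n)$ is an orbit of a firmly nonexpansive $\bT\colon\bX\to\bX$ with
$\Fix\bT=\{\bzero\}$.
\end{lemma}
\begin{proof}
Let $\bY$ be the closed span of the sequence. Let $\mathcal N$ be the set of all
nonexpansive self-mappings of $\bY$ that fix $\bzero$ and send each $\bx_n$ to
$\bx_n^+$. By the extension theorem, $\mathcal N\neq\varnothing$. Denote the set of
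common fixed points of $\mathcal N$ by $Z$. Since $\bY$ is separable,
$Z=\bigcap_{k\geq1}\Fix\bN_k$ for some sequence $(\bN_k)$ in $\mathcal N$. The mapping
$\bN:=\sum_{k\geq1}2^{-k}\bN_k$ belongs to $\mathcal N$. If $\bN\by=\by$, then
$\|\by\|^2=\sum_k2^{-k}\scal{\bN_k\by}{\by}$ and $\|\bN_k\by\|\leq\|\by\|$ force
$\bN_k\by=\by$ for all $k$. Thus $Z=\Fix\bN$, which is a convex set.

Suppose that $\by\in Z\smallsetminus\{\bzero\}$, and set $\bz:=\by/2\in Z$. For each
$n$, the function $\|\cdot-\bx_n^+\|^2-\|\cdot-\bx_n\|^2$ is affine, negative at
$\bzero$, and nonpositive at $\by$. Hence $\|\bz-\bx_n^+\|<\|\bz-\bx_n\|$. For
$0<\eta\leq1$, we also have
\[
\|(1-\eta)\bz-\bx_n^+\|^2-\|\bz-\bx_n^+\|^2
\leq\eta\big(2\scal{\bz}{\bx_n^+}-\|\bz\|^2\big).
\]
The bracket is negative for all but finitely many $n$, because
$\bx_n^+\weakly\bzero$. So for small $\eta$ we have
$\|(1-\eta)\bz-\bx_n^+\|\leq\|\bz-\bx_n\|$ for every $n$. The extension theorem now
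provides a member of $\mathcal N$ that sends $\bz$ to $(1-\eta)\bz$, contradicting
$\bz\in Z$. Therefore $\Fix\bN=\{\bzero\}$, and $\bT:=\frac12(\Id+\bN P_{\bY})$ has
the required properties.
\end{proof}

\section{Slow sequences}\label{s:slow}

We call a bounded sequence $(\bu_n)_{n\geq1}$ in a real Hilbert space \emph{slow} if,
for $1\leq m<n$,
\begin{equation}\label{e:slow}
\boxed{\|\bu_m-\bu_n\|^2\lesssim\frac{n-m}{m^{7/8}}
\quad\text{and}\quad
0\leq\Delta_{\bu}(m,n)\lesssim\frac{n-m}{m^{7/4}}.}
\end{equation}

\begin{proposition}\label{p:firm}
Let $(\bu_n)$ be slow with $\bu_n\weakly\bzero$. Then some firmly nonexpansive
$\bT\colon\bX\to\bX$ with $\Fix\bT=\{\bzero\}$ has an orbit such that
\[
\|\bx_n\|-\|\bu_n\|\to0
\quad\text{and}\quad
\|\by_n\|-\Big\|\frac1n\sum_{k=1}^n\bu_k\Big\|\to0 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: binomial smoothing.}
Set $\bv_i:=\bu_{2i+1}$ for $i\geq0$, and $\mu_n(i):=2^{-n}\binom ni$. Below, $B_k$
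and $B_l'$ denote independent random variables with laws $\mu_k$ and $\mu_l$. Define
\[
\bz_n:=\sum_i\mu_n(i)\bv_i,
\quad\text{so that}\quad
\bz_n^+=\sum_i\mu_n(i)\bv_{i+1}
\]
by Pascal's rule. Hoeffding's inequality gives $\mathbb P(B_n<n/4)\leq e^{-n/8}$.
Hence, by \eqref{e:slow},
\begin{equation}\label{e:close}
\|\bz_n-\bu_n\|^2\leq\EE\|\bu_{2B_n+1}-\bu_n\|^2
\lesssim n^{-7/8}\,\EE|2B_n+1-n|+e^{-n/8}\to0 .
\end{equation}

\emph{Step 2: the defect.} We claim that, for $1\leq m<n$,
\begin{equation}\label{e:defect}
\|\bz_m^+-\bz_n^+\|^2-\|\bz_m-\bz_n\|^2\lesssim
\gamma(m,n):=m^{-5/4}\min\Big\{1,\frac{(n-m)^2}{m}\Big\}.
\end{equation}
The function $\Delta_{\bv}(i,j)=\Delta_{\bu}(2i+1,2j+1)+\Delta_{\bu}(2i+2,2j+2)$ is
nonnegative and bounded, and
$\Delta_{\bv}(i,j)\lesssim|i-j|(1+\min\{i,j\})^{-7/4}$. If $m\leq k,l\leq m+\sqrt m$,
then $\EE(B_k-B_l')^2\leq2m$, and so
\begin{equation}\label{e:moment}
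\EE\,\Delta_{\bv}(B_k,B_l')^2\lesssim m\cdot m^{-7/2}+e^{-m/8}\lesssim m^{-5/2}.
\end{equation}
Since $\nu:=\mu_n-\mu_m$ has total mass zero, we have
$\|\sum_i\nu(i)\bv_i\|^2=-\frac12\sum_{i,j}\nu(i)\nu(j)\|\bv_i-\bv_j\|^2$, and
likewise for the shifted sequence. The left side of \eqref{e:defect} therefore equals
\begin{equation}\label{e:form}
\frac12\sum_{i,j}\nu(i)\nu(j)\Delta_{\bv}(i,j).
\end{equation}
Expand $\nu=\mu_n-\mu_m$ and discard the mixed terms, which are nonpositive. By
\eqref{e:moment}, applied at $m$ and at $n$, the expression \eqref{e:form} is at most
\[
\tfrac12\EE\,\Delta_{\bv}(B_m,B_m')+\tfrac12\EE\,\Delta_{\bv}(B_n,B_n')
\lesssim m^{-5/4}.
\]
This proves \eqref{e:defect} if $n-m\geq\sqrt m$. Otherwise, we use the identity
$\mu_k(i)-\mu_{k-1}(i)=\mu_k(i)(2i-k)/k$ to rewrite \eqref{e:form} as
\[
\frac12\sum_{k,l=m+1}^n
\EE\Big[\frac{2B_k-k}{k}\cdot\frac{2B_l'-l}{l}\cdot\Delta_{\bv}(B_k,B_l')\Big].
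\]
Because $\EE(2B_k-k)^2=k$, Cauchy--Schwarz and \eqref{e:moment} bound each of the
$(n-m)^2$ terms by a constant times $m^{-1}m^{-5/4}$. The claim follows.

\emph{Step 3: absorbing the defect.}
Regard the complex space $L^2(\left]0,1/2\right],\xi^{-1/2}d\xi)$ as a real Hilbert
space. Set $\lambda(\xi):=(1-\xi^2)e^{\mathrm i\xi}$ and $\bw_n:=\lambda^n$. Then
$\bw_n\to\bzero$ by dominated convergence, and $\bw_n^+=(2\lambda-1)\lambda^n$. With
$h:=n-m\geq1$, we have
\[
1-|2\lambda-1|^2=4(1-\xi^2)(\cos\xi-1+\xi^2)\geq\xi^2
\quad\text{and}\quad
|1-\lambda^h|\geq|\sin(h\xi)|.
\]
Also $|\lambda|^{2m}\geq1-2m\xi^2\geq\frac12$ when $\xi\leq1/(2\sqrt m)$. Restricting
the integral to these $\xi$ and substituting $\xi=\eta/\sqrt m$, we get
\[
\|\bw_m-\bw_n\|^2-\|\bw_m^+-\bw_n^+\|^2
\geq\frac{m^{-5/4}}2\int_0^{1/2}\eta^{3/2}\sin^2\Big(\frac{h\eta}{\sqrt m}\Big)d\eta
\gtrsim\gamma(m,n).
\]
Indeed, as a function of $a=h/\sqrt m>0$, the last integral is continuous and
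positive, is comparable to $a^2$ near $0$, and has a positive limit as $a\to\infty$.

\emph{Step 4: conclusion.}
If the constant $M$ is large enough, then $\bx_n:=(\bz_n,M\bw_n)$ satisfies
\begin{equation}\label{e:strict}
(\forall 1\leq m<n)\quad\|\bx_m^+-\bx_n^+\|^2\leq\|\bx_m-\bx_n\|^2-\gamma(m,n).
\end{equation}
By \eqref{e:close}, $\bx_n-(\bu_n,\bzero)\to\bzero$. This gives the two limits in the
statement, as well as $\bx_n\weakly\bzero$ and $\bx_n^+-\bx_n\to\bzero$. Expanding the
squares in \eqref{e:strict} and letting $n\to\infty$, we find
$\|\bx_m^+\|^2\leq\|\bx_m\|^2-m^{-5/4}$. It remains to embed the closed span of
$(\bx_n)$ isometrically into $\bX$ and to apply Lemma~\ref{l:ext}.
\end{proof}

\section{The rectangles}\label{s:rect}

The kernel \eqref{e:tri} is realized by a rectangle of area one that slides to the
right and flattens as it goes.

\begin{proposition}\label{p:rect}
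Suppose that $n^{7/8}\leq L_n\leq n$ and $0\leq L_{n+1}-L_n\leq1$ for all $n\geq1$.
Let $\br_n\in L^2(\RR^2)$ be the characteristic function of
\begin{equation}
\boxed{[n-L_n,\,n]\times[0,\,1/L_n].}
\end{equation}
Then $(\br_n)$ is a sequence of unit vectors with inner products \eqref{e:tri}. It
satisfies \eqref{e:slow} with both constants equal to $2$, and
$0\leq\scal{\br_m}{\br_n}\leq m/n$ for $m\leq n$. In particular,
$\br_n\weakly\bzero$. Moreover,
\begin{equation}\label{e:rectsum}
\bigg|\,\Big\|\sum_{k=1}^n\br_k\Big\|^2-\sum_{k=1}^nL_k\,\bigg|\leq n .
\end{equation}
\end{proposition}
\begin{proof}
Let $m\leq n$ and $h:=n-m$. Since $m-L_m\leq n-L_n$ and $1/L_n\leq1/L_m$, the two
rectangles overlap in width $(L_n-h)_+$ and height $1/L_n$. This is \eqref{e:tri}, and
it is at most $m/n$ because $L_n\leq n$. Weak convergence follows since the sequence
is bounded. Next, $\|\br_m-\br_n\|^2=2\min\{1,h/L_n\}$, so that
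\begin{equation}\label{e:rectDelta}
\Delta_{\br}(m,n)=2\min\{1,h/L_n\}-2\min\{1,h/L_{n+1}\}\in\big[0,\,2h/L_n^2\big].
\end{equation}
This proves \eqref{e:slow}. Finally, comparison with an integral shows that
$c_k:=\sum_{h=0}^{k-1}(1-h/L_k)_+$ lies in $[L_k/2,L_k/2+1]$, and
$\|\sum_{k\leq n}\br_k\|^2=\sum_{k\leq n}(2c_k-1)$.
\end{proof}

\section{Main results}\label{s:main}

Whenever an orbit is given in the proofs below, we translate so that $\xbar=\bzero$,
and we write $\bs_n:=\bx_1+\cdots+\bx_n$ and $\bs_0:=\bzero$.

\subsection{The convexity law}

\begin{theorem}[convexity law]\label{t:law}
Let $\bT$ be nonexpansive with $\Fix\bT\neq\varnothing$. For every orbit of $\bT$,
there is an admissible sequence $(F_n)$ such that
\[
n^2\|\by_n-\xbar\|^2=F_n+o(n^2).
\]
\end{theorem}
\begin{proof}
Set $c_n:=\sum_{h=0}^{n-1}\scal{\bx_{n-h}}{\bx_n}$ and
$c_n^*:=\max_{m\leq n}c_m\geq c_1\geq0$. Let $\kappa\leq m\leq n$. By \eqref{e:shift},
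\[
\scal{\bx_{n-h}}{\bx_n}+\varepsilon_\kappa\geq
\begin{cases}
\scal{\bx_{m-h}}{\bx_m},&\text{if }0\leq h\leq m-\kappa;\\
\scal{\bx_\kappa}{\bx_{\kappa+h}},&\text{if }m-\kappa<h\leq n-\kappa.
\end{cases}
\]
These inequalities account for all but $\kappa-1$ terms of $c_n$, and for all but
$\kappa-1$ terms of $c_m$. Summing them gives
\[
c_n\geq c_m+\scal{\bx_\kappa}{\bs_n-\bs_m}-n\varepsilon_\kappa-2\kappa\|\bx_1\|^2 .
\]
For $m<\kappa$, we simply note that $c_m\leq c_\kappa+2\kappa\|\bx_1\|^2$. Since
$\by_n\weakly\bzero$, we have $\max_{m\leq n}|\scal{\bx_\kappa}{\bs_m}|=o(n)$ for fixed
$\kappa$. Hence $\varlimsup(c_n^*-c_n)/n\leq\varepsilon_\kappa$ for every $\kappa$,
that is, $c_n^*-c_n=o(n)$. The sequence $F_n:=2\sum_{k\leq n}c_k^*$ is admissible, and
\[
\|\bs_n\|^2=\sum_{k=1}^n\big(2c_k-\|\bx_k\|^2\big)=F_n+o(n^2).\qedhere
\]
\end{proof}

\subsection{Ces\`aro means with prescribed norms}

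\begin{theorem}[converse, with the optimal radius]\label{t:converse}
Let $R>0$, and consider the admissible sequences \eqref{e:adm} that satisfy
$L_n-L_{n-1}\leq R^2$ for all $n\geq1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For each of them, some firmly nonexpansive $\bT$ with $\Fix\bT=\{\bzero\}$ has
an orbit with $\rho_\infty=R$ and $\|\by_n\|^2=F_n/n^2+o(1)$.
\item For one of them, every nonexpansive orbit with profile $F_n/n^2$ has
$\rho_\infty\geq R$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling, we may take $R=1$.

(i): The widths $\max\{L_n,n^{7/8}\}$ satisfy the assumptions of
Proposition~\ref{p:rect}, and their partial sums are $F_n+o(n^2)$. Apply
Proposition~\ref{p:firm} to the corresponding rectangles and use \eqref{e:rectsum}.

(ii): Set $N_k:=(k!)^2$. Let $L_n-L_{n-1}$ be $1$ if $N_k/k<n\leq N_k$ for some $k$,
and $0$ otherwise. Then
\begin{equation}\label{e:ramp}
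0\leq\min\{n,N_k\}-L_n\leq N_k/k\qquad\text{for }n\leq(k+1)N_k .
\end{equation}
Take an orbit with profile $F_n/n^2$ and fix an integer $Q\geq1$. For $k\geq Q$, set
$\ell:=N_k/Q$ and consider the block averages
$\bb_i:=(\bs_{i\ell}-\bs_{(i-1)\ell})/\ell$, where $i\geq1$. Along a subsequence of
$k\to\infty$, all limits $G(i,j):=\lim\scal{\bb_i}{\bb_j}$ exist. The matrix $G$ is
positive semidefinite, with $G(i,i)\leq\rho_\infty^2$. Any fixed number of iterates
has a negligible effect on the block averages, so Lemma~\ref{l:gram} gives
\begin{equation}\label{e:Gmono}
0\leq G(i,j)\leq G(i+1,j+1).
\end{equation}
By \eqref{e:ramp},
\[
(\forall n\geq Q)\quad
\sum_{i,j\leq n}G(i,j)=\lim\frac{F_{n\ell}}{\ell^2}=Qn-\frac{Q^2}2 .
\]
Taking differences, we get $G(n,n)+2\sum_{h=1}^{n-1}G(n-h,n)=Q$ for all $n\geq Q+1$.
Compare this with the case $n=Q+1$. By \eqref{e:Gmono}, the terms with lag at most $Q$
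already contribute at least $Q$. Therefore $G(i,j)=0$ whenever $|i-j|>Q$.

Now realize $G$ as the Gram matrix of a sequence of vectors. The first $M(Q+1)$ of
them split, by residue modulo $Q+1$, into $Q+1$ families of $M$ orthogonal vectors.
The triangle inequality yields
\[
QM(Q+1)-Q^2/2\leq(Q+1)^2M\rho_\infty^2 .
\]
Letting $M\to\infty$ and then $Q\to\infty$, we obtain $\rho_\infty\geq1$.
\end{proof}

Without a bound on the second differences, exact realization can fail, but
approximation remains possible.

\begin{theorem}[general convex sequences]\label{t:approx}
Consider the admissible sequences with $F_n\leq n^2$ for all $n$. For such a sequence
and an orbit, set
$e:=\varlimsup\big|\,\|\by_n-\xbar\|^2-F_n/n^2\big|$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For each of them and every $R\geq1$, some firmly nonexpansive $\bT$ with
$\Fix\bT=\{\bzero\}$ has an orbit with $\rho_\infty=R$ and $e\leq16/R^2$.
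\item For one of them, we have $e\geq1/(3R^2)$ for every $R\geq1$ and every
nonexpansive orbit with $\rho_\infty\leq R$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We have $L_n\leq(F_{2n}-F_n)/n\leq4n$. Set
\[
\widetilde L_k:=\min_{0\leq j\leq k}\big(L_j+R^2(k-j)\big).
\]
Then $\widetilde L_0=0$ and $\widetilde L_k=\min\{\widetilde L_{k-1}+R^2,L_k\}$, so
the increments of $(\widetilde L_k)$ lie in $[0,R^2]$. For $k\leq n$, a minimizing
index $j$ satisfies $k-j\leq d:=\lfloor4n/R^2\rfloor$. Thus
$L_{(k-d)_+}\leq\widetilde L_k\leq L_k$, and
\[
0\leq F_n-\sum_{k=1}^n\widetilde L_k\leq dL_n\leq\frac{16n^2}{R^2}.
\]
Apply Theorem~\ref{t:converse}(i) to $(\widetilde L_k)$.

(ii): Set $F_n:=\sup_{k\geq1}4\,k!\,(n-k!)_+$. This sequence is admissible, and
$F_n\leq n^2$. Let $\theta:=R^{-2}$, $N:=k!$, and $n:=\lfloor(1+\theta)N\rfloor\leq2N$.
As $k\to\infty$, we have $F_N=o(N^2)$ and $F_n\geq(4\theta-o(1))N^2$. On the other
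hand, $\|\bs_n\|\leq\|\bs_N\|+\theta N\|\bx_N\|$. Squaring, dividing by $N^2$ and
passing to the limit gives
\[
4\theta-4e\leq(\sqrt e+R\theta)^2\leq2e+2\theta .
\]
Hence $e\geq\theta/3$.
\end{proof}

\begin{remark}\label{r:closure}
By Theorems~\ref{t:law} and \ref{t:approx}(i) and scaling, the set of profiles and the
set of bounded sequences $F_n/n^2$ with $(F_n)$ admissible have the same closure in
$\ell^\infty/c_0$. Thus convexity is the only restriction that survives uniform
limits. By Theorem~\ref{t:approx}(ii), the set of profiles is not closed.
\end{remark}

\subsection{How the Ces\`aro means can oscillate}

\begin{theorem}[smooth profiles]\label{t:smooth}
Suppose that $\varphi\colon\RR_+\to\RR$ is three times differentiable and that
$\varphi,\varphi',\varphi'',\varphi'''$ are bounded. Then the following are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item $(\varphi(\ln n))_{n\geq1}$ is a profile.
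\item $(\varphi(\ln n))_{n\geq1}$ is a firm profile.
\item $\varliminf_{s\to\infty}\big(\varphi''(s)+3\varphi'(s)+2\varphi(s)\big)\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $f(t):=t^2\varphi(\ln t)$ for $t\geq1$. Then $f''(t)=\psi(\ln t)$, where
$\psi:=\varphi''+3\varphi'+2\varphi$ is bounded and Lipschitz continuous. The
implication (ii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(iii): If (iii) fails, then Lipschitz continuity yields
$\eta,\gamma>0$ such that $f''\leq-\eta$ on $[n,(1+2\gamma)n]$ for infinitely many
integers $n$. With $h:=\lfloor\gamma n\rfloor$, we get
$f(n)-2f(n+h)+f(n+2h)\leq-\eta h^2$. By Theorem~\ref{t:law}, the left side is at least
$-o(n^2)$, a contradiction.

(iii)$\Rightarrow$(ii): Set $L_0:=0$ and $L_n:=\int_1^n(f'')_+$. This sequence has
bounded nonnegative increments, and $L_n=f'(n)+o(n)$ by (iii). Hence
$\sum_{k\leq n}L_k=f(n)+o(n^2)$, and Theorem~\ref{t:converse}(i) applies.
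\end{proof}

\begin{example}[amplitude against frequency]
Let $\alpha,\beta\in\RR$ and $\omega>0$. There is a nonexpansive mapping, or
equivalently a firmly nonexpansive one, with an orbit such that
\[
\|\by_n-\xbar\|^2=\alpha+\beta\cos(\omega\ln n)+o(1)
\]
if and only if $|\beta|\sqrt{(1+\omega^2)(4+\omega^2)}\leq2\alpha$.
\end{example}
\begin{proof}
Here $\psi(s)=2\alpha+\beta\operatorname{Re}
\big((1+\mathrm i\omega)(2+\mathrm i\omega)e^{\mathrm i\omega s}\big)$.
\end{proof}

The next result describes all possible versions of Example~\ref{ex:BT}(iii). The error
can rise from nearly zero while the index grows by a bounded factor, but it needs an
unbounded factor to return.

\begin{theorem}[good and bad subsequences]\label{t:subseq}
Let $A$ and $B$ be infinite sets of positive integers. For $b\geq\min A$, set
$a^-(b):=\max\{a\in A\mid a\leq b\}$ and $a^+(b):=\min\{a\in A\mid a\geq b\}$.
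Then some profile satisfies
\begin{equation}\label{e:AB}
\lim_{a\in A}p_a=0\quad\text{and}\quad\varliminf_{b\in B}p_b>0
\end{equation}
if and only if
\begin{equation}\label{e:gaps}
\lim_{b\in B}\frac{a^+(b)}b=+\infty
\quad\text{and}\quad
\varlimsup_{b\in B}\frac{a^-(b)}b<1 .
\end{equation}
In that case, some firm profile satisfies \eqref{e:AB}.
\end{theorem}
\begin{proof}
Assume \eqref{e:AB}, and take $(F_n)$ from Theorem~\ref{t:law}. If $a:=a^+(b)\leq Cb$
for infinitely many $b\in B$, then $F_b/b^2\leq C^2F_a/a^2\to0$ along these $b$. If
$a^-(b)/b\to1$ along an infinite subset of $B$, then $\by_b-\by_{a^-(b)}\to\bzero$
there, because the orbit is bounded. Both conclusions contradict \eqref{e:AB}.

Conversely, assume \eqref{e:gaps}. After removing finitely many elements of $B$, there
is $\gamma\in\left]0,1\right[$ with $a^-(b)\leq(1-\gamma)b$ for all $b\in B$. Set
\[
L_n:=\sup_{b\in B}\,\min\big\{(n-(1-\gamma)b)_+,\ \gamma b\big\}.
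\]
Then $L_0=0$ and the increments lie in $[0,1]$, so $p_n:=F_n/n^2$ is a firm profile by
Theorem~\ref{t:converse}(i). For $b\in B$, we have $F_b\geq\gamma^2b^2/2$. Now let
$a\in A$ be large, and let $b_a$ be the largest element of $B$ below $a$. Every
$b\in B$ with $b\geq a$ satisfies $a\leq(1-\gamma)b$ and contributes nothing to $L_a$.
Hence $L_a\leq b_a$, and $p_a\leq L_a/a\leq b_a/a^+(b_a)\to0$.
\end{proof}

\begin{corollary}[subsequences that decide strong convergence]
Let $n_1<n_2<\cdots$ be positive integers. If $\sup_kn_{k+1}/n_k<+\infty$, then
$\by_{n_k}\to\xbar$ implies $\by_n\to\xbar$ for every nonexpansive mapping with a fixed
point. Otherwise, this implication fails for some firmly nonexpansive mapping.
\end{corollary}
\begin{proof}
Let $A:=\{n_k\}_{k\geq1}$. If the ratios are bounded, then no infinite set $B$
satisfies \eqref{e:gaps}. Otherwise, let $B$ consist of the numbers $2n_k$ along a
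subsequence on which $n_{k+1}/n_k\to\infty$.
\end{proof}

\begin{remark}[origins of the ingredients]
Among positive definite functions with a given value at the origin and support in a
given symmetric interval, the triangle has the largest integral; see Boas and Kac
\cite{BK}. The proof of Theorem~\ref{t:converse}(ii) ends with a discrete form of this
classical fact. The weights in Proposition~\ref{p:firm} are those of the
Krasnosel'ski\u{\i}--Mann iteration of a shift. Binomial weights are also central to
the study of asymptotic regularity \cite{BaBr,CSV}.
\end{remark}

\section{Every profile is a firm profile}\label{s:same}

Remark~\ref{r:closure} leaves room for irregular profiles that only a general
nonexpansive mapping can produce. We now show that there are none. In this section,
\begin{equation}
\boxed{\text{$(\bx_n)$ is an orbit of a nonexpansive mapping, with $\xbar=\bzero$ and
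$\|\bx_1\|\leq1$.}}
\end{equation}
We will build a slow sequence whose means have asymptotically the same norms. To slow
the orbit down, we hold a randomly sampled iterate fixed over each block of time. The
blocks have to grow, and this violates $\Delta\geq0$ slightly. A second sequence, whose
means tend to zero, repairs the violation.

\subsection{Sampling with a fixed block length}

Fix an integer $\ell\geq1$. Partition $\mathbb Z$ into blocks of $\ell$ consecutive
integers, with an offset that is uniformly distributed modulo $\ell$. Given the offset,
choose for each block $I$, independently, a uniformly distributed point of $I+2\ell$.
Call this point $\sigma(n)$ for every $n\in I$. For $n\geq1$, set
\[
\bU_n=\bU_n^\ell:=\bx_{\sigma(n)}\in L^2(\Omega;\bX),
\]
where $\Omega$ is the underlying probability space.

\begin{lemma}\label{l:sample}
For $1\leq m\leq n$ and $h:=n-m$, we have:
\begin{enumerate}[label={\rm(\roman*)}]
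\item $\|\bU_m-\bU_n\|^2\leq4\min\{1,h/\ell\}$ and
$0\leq\Delta_{\bU}(m,n)\leq8h/\ell^2$.
\item $\|\bx_{n+3\ell}\|\leq\|\bU_n\|\leq\|\bx_{n+\ell}\|$ and
$0\leq\|\bU_n\|^2-\|\bU_{n+1}\|^2\leq1/\ell$.
\item $\varliminf_{\ell\to\infty}\inf_{i,j\geq1}\langle\bU_i^\ell,\bU_j^\ell\rangle\geq0$.
\item $\big\|\sum_{k=m}^n(\bU_k-\bx_k)\big\|\leq8\ell+\sqrt{\ell n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the offset is uniform, $(\sigma(m+1),\sigma(n+1))$ has the same law as
$(\sigma(m)+1,\sigma(n)+1)$.

(i): It follows that $\Delta_{\bU}(m,n)=\EE\,\Delta_{\bx}(\sigma(m),\sigma(n))\geq0$.
The indices $m$ and $n$ lie in different blocks with probability $\min\{1,h/\ell\}$,
and otherwise $\sigma(m)=\sigma(n)$. This gives the first bound. Given an offset that
separates $m$ from $n$, the pair $(\sigma(m),\sigma(n))$ is uniform on an
$\ell\times\ell$ square. On each of the $2\ell-1$ diagonals of this square, the sum of
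$\Delta_{\bx}$ telescopes and is at most $4$. So the conditional expectation is at most
$8/\ell$.

(ii): The first assertion holds because $n+\ell<\sigma(n)<n+3\ell$ and $(\|\bx_k\|)$
decreases. For the second, condition on the offset and telescope
$\|\bx_k\|^2-\|\bx_{k+1}\|^2$ over a block.

(iii): Let $i\leq j$, and condition on the offset and on $\sigma(i)$. If $i$ and $j$
share a block, then $\langle\bx_{\sigma(i)},\bx_{\sigma(j)}\rangle\geq0$. If not, then
$\sigma(j)$ is uniform on a block to the right of $\sigma(i)>\ell$, and \eqref{e:pos}
applies.

(iv): Condition on the offset, and let $J$ be the union of the blocks contained in
$[m,n]$. The indices outside $J$ contribute at most $4\ell$. The conditional mean of
$\sum_{k\in J}\bU_k$ is $\sum_{k\in J}\bx_{k+2\ell}$, which lies within $4\ell$ of
$\sum_{k\in J}\bx_k$. By independence, the conditional variance is at most
$(n/\ell)\ell^2$.
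\end{proof}

\subsection{Letting the block length grow}

For integers $n\geq3$ and $r\geq0$, set
\begin{equation}
\boxed{t_n:=40\ln\ln n,\qquad d_n:=t_{n+1}-t_n,\qquad
\ell_r:=\big\lceil\exp\big(\tfrac{15}{16}e^{r/40}\big)\big\rceil .}
\end{equation}
Because $\frac{15}{16}e^{-1/40}>\frac78$ and $\frac{15}{16}e^{1/20}<0.99$, we have
\begin{equation}\label{e:levels}
r\geq t_n-1\;\Rightarrow\;\ell_r\geq n^{7/8},
\qquad
r\leq t_n+2\;\Rightarrow\;\ell_r\leq n^{0.99}+1 .
\end{equation}
Differentiating $\ln\ln$ twice shows that, for $3\leq m<n$ and $h:=n-m$,
\begin{equation}\label{e:mesh}
d_n\leq\frac{40}{n\ln n},\qquad t_n-t_m\lesssim\frac hm,\qquad
0\leq d_m-d_n\lesssim\frac h{m^2}.
\end{equation}
Choose $n_0\geq3$ so large that $\ell_{r+1}\geq3\ell_r$ for all
$r\geq\lfloor t_{n_0}\rfloor$. Only these \emph{levels} $r$ will be used. By
Lemma~\ref{l:sample}(iii), there are numbers $\eta_r\in[0,1]$ with $\eta_r\downarrow0$
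such that $\langle\bU_i^{\ell_r},\bU_j^{\ell_r}\rangle\geq-\eta_r$ for all $i,j$. Define
\[
\bV_n^r:=\big(\bU_n^{\ell_r},\sqrt{\eta_r}\big),
\]
and place different levels in mutually orthogonal subspaces of one Hilbert space
$\mathbf H$. Then $\|\bV_n^r\|^2\leq2$ and $\langle\bV_i^r,\bV_j^r\rangle\geq0$. By
Lemma~\ref{l:sample}(ii), $\|\bV_n^r\|$ decreases in both $n$ and $r$. Consequently,
\begin{equation}\label{e:Vmono}
\|\bV_i^r-\bV_j^{r'}\|^2\text{ is at most $4$, and it decreases in $r$ as long as
$r\leq r'$.}
\end{equation}
For $n\geq n_0$, we define $\bg_n\in L^2([0,1]^2;\mathbf H)$ by
\begin{equation}
\boxed{\bg_n(\omega_1,\omega_2):=\bV_n^{\lfloor t_n+\omega\rfloor},
\quad\text{where }\omega:=\omega_1+\omega_2 .}
\end{equation}

\begin{lemma}\label{l:glue}
We have $\bg_n\weakly\bzero$ and $\big\|\frac1n\sum_{k=n_0}^n\bg_k\big\|-\|\by_n\|\to0$.
For $n_0\leq m<n$ and $h:=n-m$,
\begin{equation}\label{e:glue}
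\|\bg_m-\bg_n\|^2\lesssim\frac h{m^{7/8}}
\quad\text{and}\quad
-\frac{160}{n\ln n}\min\Big\{1,\frac h{n^{7/8}}\Big\}
\leq\Delta_{\bg}(m,n)\lesssim\frac h{m^{7/4}} .
\end{equation}
\end{lemma}
\begin{proof}
We repeatedly use that, for $\alpha\leq\beta$ and any fixed $\omega_1$,
\begin{equation}\label{e:floors}
\big\{\omega_2\in[0,1]\bigm|\lfloor\alpha+\omega\rfloor\neq\lfloor\beta+\omega\rfloor\big\}
\text{ has measure at most }\beta-\alpha .
\end{equation}
The sequence $(\bg_n)$ is bounded, and $\bg_m\perp\bg_n$ once $t_n-t_m\geq1$. Hence
$\bg_n\weakly\bzero$.

To compare the means, fix $\varepsilon\in\left]0,1\right[$ and let
$j:=\lceil\varepsilon n\rceil$. Outside a subset of $[0,1]^2$ of measure at most
$t_n-t_j\to0$, the level $r=\lfloor t_k+\omega\rfloor$ is the same for all $k\in[j,n]$.
Lemma~\ref{l:sample}(iv), \eqref{e:levels} and $\eta_r\to0$ give
$\|\sum_{k=j}^n\bV_k^r\|=\|\sum_{k=j}^n\bx_k\|+o(n)$, uniformly over
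$r\in[t_n-1,t_n+2]$. Thus $\|\sum_{k=j}^n\bg_k\|=\|\sum_{k=j}^n\bx_k\|+o(n)$. The
indices below $j$ contribute $O(\varepsilon n)$ to either sum, and $\varepsilon$ was
arbitrary.

We turn to \eqref{e:glue}. All levels that occur below are at least $t_m-1$, so their
block lengths are at least $m^{7/8}$. Set
\[
E_{m,n}(\alpha,\beta):=\int_0^1\!\!\int_0^1
\big\|\bV_m^{\lfloor\alpha+\omega\rfloor}-\bV_n^{\lfloor\beta+\omega\rfloor}\big\|^2
\,d\omega_2\,d\omega_1 .
\]
Use Lemma~\ref{l:sample}(i) where the two levels agree and \eqref{e:floors} where they
do not. This gives
\begin{equation}\label{e:Ebound}
\|\bg_m-\bg_n\|^2=E_{m,n}(t_m,t_n)\leq4hm^{-7/8}+4(t_n-t_m)\lesssim hm^{-7/8}.
\end{equation}
Next, write $\Delta_{\bg}(m,n)=D_1+D_2+D_3$, where
\begin{align*}
D_1&:=E_{m,n}(t_m,t_n)-E_{m+1,n+1}(t_m,t_n),\\
D_2&:=E_{m+1,n+1}(t_m,t_n)-E_{m+1,n+1}(t_m+d_n,t_n+d_n),\\
D_3&:=E_{m+1,n+1}(t_m+d_n,t_{n+1})-E_{m+1,n+1}(t_m+d_m,t_{n+1}).
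\end{align*}
In $D_1$ the levels do not change. Lemma~\ref{l:sample}(i) applies where they agree,
and Lemma~\ref{l:sample}(ii) applies where they differ. Hence
\[
0\leq D_1\leq8hm^{-7/4}+2m^{-7/8}(t_n-t_m)\lesssim hm^{-7/4}.
\]
In $D_3$ only the first level changes. It increases, and it does not pass the second.
By \eqref{e:Vmono}, \eqref{e:floors} and \eqref{e:mesh},
\[
0\leq D_3\leq4(d_m-d_n)\lesssim hm^{-2}.
\]
Finally, set
$\Gamma(\omega):=\big\|\bV_{m+1}^{\lfloor t_m+\omega\rfloor}
-\bV_{n+1}^{\lfloor t_n+\omega\rfloor}\big\|^2$. Translating the variable $\omega_1$
gives
\[
D_2=\int_0^{d_n}\!\!\int_0^1\big(\Gamma(\omega)-\Gamma(\omega+1)\big)\,d\omega_2\,d\omega_1 .
\]
As in \eqref{e:Ebound}, $\int_0^1\Gamma(\omega)\,d\omega_2\lesssim hm^{-7/8}$ for every
$\omega_1\geq0$. So $D_2\lesssim d_nhm^{-7/8}\lesssim hm^{-7/4}$. If the two levels in
$\Gamma(\omega)$ differ, then $\Gamma(\omega+1)\leq\Gamma(\omega)$, because the norms
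decrease with the level. If they agree, then
$\Gamma(\omega+1)\leq4\min\{1,hn^{-7/8}\}$ by Lemma~\ref{l:sample}(i) and
\eqref{e:levels}. Therefore $D_2\geq-4d_n\min\{1,hn^{-7/8}\}$. Adding the three
estimates and using \eqref{e:mesh} proves \eqref{e:glue}.
\end{proof}

\subsection{Repairing the loss}

\begin{lemma}\label{l:repair}
There is a slow sequence $(\bq_n)$ such that $\bq_n\weakly\bzero$,
$\frac1n\sum_{k\leq n}\bq_k\to\bzero$, and
\[
(\forall 1\leq m<n)\quad
\Delta_{\bq}(m,n)\gtrsim\frac1{n\ln n}\min\Big\{1,\frac{n-m}{n^{7/8}}\Big\}.
\]
\end{lemma}
\begin{proof}
For $\theta\in[7/8,1]$, set $L_n^\theta:=\min\{n,2n^\theta\}$. These widths are
increasing and concave in $n\geq0$, with $L_0^\theta=0$ and $L_1^\theta=1$. So they
satisfy the assumptions of Proposition~\ref{p:rect}. Let $\br_n^\theta$ be the
corresponding vectors, and let $\bq_n\in L^2([7/8,1]\times\RR^2)$ be the function
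$\theta\mapsto\br_n^\theta$. The bounds in Proposition~\ref{p:rect} are uniform in
$\theta$, so $(\bq_n)$ is slow and $\bq_n\weakly\bzero$. For $\theta<1$, the means of
$(\br_n^\theta)$ tend to zero by \eqref{e:rectsum}. By dominated convergence, so do the
means of $(\bq_n)$.

Let $h:=n-m$ and $H:=\max\{h,n^{7/8}\}\in[n^{7/8},n]$. The set of $\theta\in[7/8,1]$
with $H/2\leq n^\theta\leq2H$ has measure at least
$\min\{1/8,\ln2/\ln n\}\gtrsim1/\ln n$. For these $\theta$, we have
$h\leq L_n^\theta\leq4H$ and $L_{n+1}^\theta\geq(1+1/n)^{7/8}L_n^\theta$. Hence
\eqref{e:rectDelta} gives
\[
\Delta_{\br^\theta}(m,n)=2h\Big(\frac1{L_n^\theta}-\frac1{L_{n+1}^\theta}\Big)
\gtrsim\frac h{nH}=\frac1n\min\Big\{1,\frac h{n^{7/8}}\Big\}.
\]
The remaining values of $\theta$ contribute a nonnegative amount.
\end{proof}

\subsection{Summary}

\begin{theorem}[firm nonexpansiveness excludes no profile]\label{t:same}
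Let $\bT\colon\bX\to\bX$ be nonexpansive with $\Fix\bT\neq\varnothing$, and let
$(\by_n)$ be the Ces\`aro means of one of its orbits, with weak limit $\xbar$. Then
some firmly nonexpansive $\widetilde\bT\colon\bX\to\bX$ with
$\Fix\widetilde\bT=\{\bzero\}$ has an orbit whose Ces\`aro means satisfy
\[
\|\widetilde\by_n\|-\|\by_n-\xbar\|\to0 .
\]
\end{theorem}
\begin{proof}
After translating and scaling, we are in the setting of this section. For $n\geq n_0$,
set $\bu_n:=(\bg_n,M\bq_n)$, where $M$ is a constant. By Lemmas~\ref{l:glue} and
\ref{l:repair}, $\Delta_{\bu}=\Delta_{\bg}+M^2\Delta_{\bq}\geq0$ if $M$ is large
enough, and the upper bounds in \eqref{e:slow} hold. Renumber the sequence so that it
starts at index $1$. This preserves \eqref{e:slow} and changes the means by $o(1)$. We
obtain a slow sequence with $\bu_n\weakly\bzero$ and
$\|\frac1n\sum_{k\leq n}\bu_k\|-\|\by_n\|\to0$. Proposition~\ref{p:firm} completes the
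proof.
\end{proof}

\begin{remark}
One cannot require $\widetilde\bT$ to be a proximal mapping, since
Fact~\ref{f:prox} would force $(\|\widetilde\by_n\|)$ to converge. Two questions are
not settled here. Our proof of Theorem~\ref{t:same} may increase the radius, and we do
not know whether this can be avoided. We also have no intrinsic description of the
irregular profiles themselves, as opposed to their closure.
\end{remark}

\end{document}
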